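# Viable Control of a Multi-Patch Ross–Macdonald Model: Universality and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the one-patch Ross–Macdonald model, the states from which fumigation can hold human prevalence under a cap forever form an explicit set, the viability kernel, and a stationary policy is as good as any other. We ask what remains of this picture when a fumigation capacity has to be shared. We take identical towns, each made of two symmetric patches, and we cap weighted averages of the patch prevalences. If the patches are isolated, or if the caps weigh the two patches of each town equally, time-dependent fumigation needs at least the capacity of the cheapest viable equilibrium, which is given by a linear program. Suppose now that the two patches mix partially, and that some fumigation rate strictly between the allowed bounds gives an endemic prevalence in $(0,1/3)$. For all such rational parameters, and for suitably designed caps, we prove four results. With three towns, periodic fumigation can meet caps that no stationary policy of the same capacity meets. With more towns, viable trajectories can be forced to follow any polynomial differential equation, after rescaling and up to errors of arbitrarily high order. For a fixed number of towns, no algorithm decides from the caps whether time-dependent fumigation saves capacity. Finally, there is a single viability kernel in which membership of rational states is undecidable.

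**Contents.** 1 Introduction. 2 The viability problem. 3 Stationary versus time-dependent fumigation. 4 Universality of viable trajectories. 5 Undecidability. 6 Conclusion. A Appendix.

## 1 Introduction

We study how a limited fumigation capacity can be moved between places so that a mosquito-borne infection stays below given caps at all times.

De Lara and Sepulveda Salcedo [1] proposed this viability approach [2] as an alternative to comparing stationary policies through their reproductive numbers. For one patch, they gave explicit thresholds on the cap and described the boundary of the viability kernel as a single orbit. Later work added uncertainty [3], a cap on infected mosquitoes [4], and sustainable thresholds for cooperative models [5]. In [1], however, permanent maximal fumigation is viable whenever any policy is. With a shared capacity, no such dominant policy exists, and two questions arise. Can a time-dependent policy sustain caps that stationary ones cannot? Can the viability kernel still be described?

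One could hope for simple answers. The model is monotone, and it converges to an equilibrium under every stationary policy [6]. For linearized network epidemics, resource allocation leads to convex programs [7, 8]. Gains from intermittent control are known in other epidemic models, with latency and utility criteria [9], but our model has neither.

We show that time dependence does help, and that neither question has an algorithmic answer. The dynamics are those of independent copies of one symmetric two-patch model, with any rational parameters satisfying Assumption (A) below. We only choose the number of copies, the capacity and finitely many linear caps.

Hardness and undecidability results are known in control theory [10]. Recent ones concern control invariance of polytopes [11] and stability of polynomial vector fields [12, 13]. In those results the dynamics are part of the input, whereas ours are prescribed by the epidemiology. To our knowledge, no universality or undecidability theorem was known for the Ross–Macdonald model.

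Our universality theorem is in the spirit of Smale's theorem on competing species [14], and the proofs borrow several ideas. We express mosquitoes and controls through human prevalence, as for flat systems [15]. The three-town example is a second-variation argument from periodic control [16]. We realize prescribed Taylor expansions, as Poláčik does for parabolic equations [17], so as to obtain a Lagrangian of Mañé's type $|\dot x-g(x)|^2$ [18] with a storage function [19]. The passage from Diophantine equations to trigonometric conditions goes back to Richardson [20].

Section 2 sets the problem. Section 3 compares stationary and time-dependent policies. Section 4 proves universality, and Section 5 derives the two undecidability theorems.

## 2 The viability problem

We first give the dynamics, then the constraints, and then the two objects under study.

### 2.1 The Ross–Macdonald model with several towns

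There are $n$ towns, each with two patches. In patch $i$, the proportions of infected mosquitoes and humans are $m_i$ and $h_i$. They satisfy

$$
\dot m_i=A_m(Rh)_i(1-m_i)-u_im_i,\qquad \dot h_i=A_h(Rm)_i(1-h_i)-\gamma h_i. \tag{1}
$$

Here $A_m,A_h>0$ are transmission rates, $\gamma>0$ is the recovery rate, and the mosquito mortality $u_i$ is the control. The matrix $R$ is block diagonal, with one block

$$
\begin{pmatrix}1-\rho&\rho\\ \rho&1-\rho\end{pmatrix},\qquad 0\le\rho<\tfrac12,
$$

per town. Thus residents spend a fraction $\rho$ of their time in the other patch of their town, as in the residence-time models of [21]. There is no transmission between towns. When $\rho=0$, each patch follows the model of [1].

We write $X=(m,h)\in[0,1]^{4n}$. A state is *positive* if all its coordinates are positive. Positivity is preserved by (1).

### 2.2 Capping infections with a shared capacity

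Controls are measurable and take values in $[\underline u,\overline u]$, where $0<\underline u<\overline u$. The towns share a capacity $C$, in which we count natural mortality:

$$
\sum_i u_i(t)\le C\qquad\text{for almost all }t\ge0. \tag{2}
$$

We impose finitely many *caps*

$$
\sum_iP_{ji}h_i(t)\le\overline H_j\qquad\text{for all }t\ge0, \tag{3}
$$

where each row of $P$ is a probability vector and $0<\overline H_j<1$. A row may describe a patch, a town or the catchment population of a hospital.

The parameters $A_m,A_h,\gamma,\rho,\underline u,\overline u$ are fixed rational numbers throughout. In an isolated patch, the constant mortality that gives endemic prevalence $h$ is

$$
U(h)=\frac{A_mA_h}{\gamma}(1-h)-A_mh.
$$

**Assumption (A).** We have $0<\rho<1/2$, and $\underline u<U(\alpha)<\overline u$ for some $\alpha\in(0,1/3)$.

The parameters fitted to dengue in Cali in the appendix of the 2015 preprint of [1] give a prevalence near $0.08$ without fumigation. They therefore satisfy the second condition for every $\overline u>\underline u$.

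### 2.3 Viability kernel and viable equilibria

The *viability kernel* $\mathbb V(C)$ is the set of initial states from which some control satisfies (2) and (3).

Under a constant control $u$, all positive trajectories tend to the same equilibrium (Appendix A.1). We call this attracting equilibrium *viable* if it satisfies the caps. We set

$$
C_{\rm stat}=\inf\Big\{\sum_iu_i:\ \text{the equilibrium of }u\text{ is viable}\Big\},
$$

$$
C_{\rm var}=\inf\{C:\ \mathbb V(C)\text{ contains a positive state}\}.
$$

If $C<C_{\rm stat}$, every stationary policy of capacity $C$ violates a cap, from every positive state.

## 3 Stationary versus time-dependent fumigation

### 3.1 When patches are isolated, or caps do not distinguish them

For one town, put $B=A_mA_h/\gamma^2$ and

$$
V_0=-\sum_i\log m_i+B\sum_i(h_i-\log h_i)\ge0,\qquad q_{ij}=\frac{A_hm_i(1-h_j)}{\gamma h_j}.
$$

Differentiating along a positive trajectory of (1) gives

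$$
u_1+u_2=\dot V_0+\Phi_0,\qquad
\Phi_0=\sum_jU(h_j)+\gamma B\sum_{i,j}R_{ij}(1-h_j)\Big(q_{ij}+\frac1{q_{ij}}-2\Big). \tag{4}
$$

The last sum is nonnegative. If $\rho=0$, the identity holds patch by patch.

**Proposition 1.** *Suppose that $\rho=0$, or that every cap gives equal weights to the two patches of each town. Then $C_{\rm var}\ge C_{\rm stat}$, and*

$$
C_{\rm stat}=\inf\Big\{\sum_iu_i:\ \underline u\le u_i\le\overline u,\ \ u_i\ge U(h_i),\ \ h\ge0,\ \ Ph\le\overline H\Big\}. \tag{5}
$$

*Proof.* Take a positive trajectory that satisfies the caps or converges to a viable equilibrium. Let $(u,h)$ be a limit point of its time averages. In the second case of the statement, also average over the two patches of each town. As $V_0\ge0$ and $U$ is affine, (4) shows that $(u,h)$ is feasible in (5). Hence $C_{\rm var}$ and $C_{\rm stat}$ are at least the value of (5).

Conversely, take a feasible pair, averaged within towns in the second case. Under the constant control $u$, the limiting prevalence is that of the one-patch model, namely $\max\{0,U^{-1}(u_i)\}\le h_i$. This equilibrium is viable. ∎

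### 3.2 When three towns share the capacity

From now on, Assumption (A) is in force.

**Proposition 2.** *Under (A) and with $n=3$, there are caps for which $C_{\rm var}<C_{\rm stat}<\infty$. A saving is achieved by one periodic schedule, applied in the three towns with delays of a third of a period.*

The proof uses two lemmas, which will also serve later. For one town, the equation for $h$ determines $m$ from $h$ and $v=\dot h$:

$$
m(h,v)=R^{-1}\Big(\frac{v_i+\gamma h_i}{A_h(1-h_i)}\Big)_{i=1,2}.
$$

With $m=m(h,v)$, set

$$
\mathcal L(h,v)=A_m\sum_i(Rh)_i\Big(\frac1{m_i}-1\Big),\qquad \Lambda(h,v)=\log(m_1m_2).
$$

The equation for $m$ then gives

$$
u_1+u_2=\mathcal L(h,\dot h)-\frac{d}{dt}\Lambda(h,\dot h). \tag{6}
$$

Since $m$ is an invertible affine function of $v$, the Hessian of $\mathcal L$ in $v$ is positive definite at positive states. Define a function, a one-form and its curl by

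$$
W(h)=\mathcal L(h,0),\qquad \beta=\partial_v\mathcal L(h,0)\cdot dh-d[\Lambda(h,0)],\qquad d\beta=\Omega\,dh_1\wedge dh_2.
$$

Given a point $h^*$, we write $W_k,\beta_k,\Omega_k$ for the homogeneous parts of degree $k$ in the Taylor expansions at $h^*$. For $\beta$, the degree refers to its coefficients.

**Lemma 3.** *For every $N\ge2$, there is a rational $h^*\in(0,1)^2$ with the following properties.*

1. *The state $X^*=(m(h^*,0),h^*)$ is an interior equilibrium, for a control $u^*\in(\underline u,\overline u)^2$. The vector $w=-\nabla W(h^*)$ is positive.*
2. *For $1\le k\le N$, the polynomial $W_k(\xi)$ takes both signs, and $W_k(\xi)$ and $\beta_{k-1}(\xi)\cdot\xi$ are linearly independent.*
3. *For $0\le k\le N-2$, the polynomial $\Omega_k$ is nonzero.*
4. *There are smooth functions $V,\Phi$ of the positive state, with $V$ bounded below and $\Phi(X^*)=W(h^*)$, such that $u_1+u_2=\dot V+\Phi$. Every sequence of positive states with $\limsup h\le h^*$ and $\limsup\Phi\le W(h^*)$ converges to $X^*$.*

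The proof is in Appendix A.2. For $n$ towns, we still write $X^*,h^*,w$ for the repeated vectors and $\mathcal L,\Lambda,V,\Phi$ for the sums over towns. We denote by $C^*$ the sum of all the equilibrium controls. It is rational.

**Lemma 4.** *For every $n$ and every closed neighborhood $\mathcal O$ of $X^*$, there are a rational $r>0$ and a neighborhood $\mathcal O'$ of $X^*$ such that, with capacity $C^*$ and the caps*

$$
h_i\le h_i^*+r, \tag{7}
$$

*every positive viable trajectory visits $\mathcal O'$, and stays in $\mathcal O$ after any such visit. Every viable equilibrium of capacity at most $C^*$ lies in $\mathcal O$.*

*Proof.* We prove the assertion on trajectories with $2r$ in place of $r$. The assertion on equilibria then follows by considering the tail of a positive trajectory that converges to the equilibrium.

Along a sequence with $\limsup h\le h^*$, Lemma 3(4) shows that the contribution of each town to $\Phi$ has lower limit at least $C^*/n$. If also $\limsup\Phi\le C^*$, every town converges to its equilibrium. So, for each $\delta>0$, there are $r_\delta,\kappa_\delta>0$ such that

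$$
h\le h^*+2r_\delta,\quad |X-X^*|\ge\delta\quad\Longrightarrow\quad \dot V\le C^*-\Phi\le-\kappa_\delta.
$$

Choose $\delta$ so that the ball of radius $2\delta$ about $X^*$ lies in $\mathcal O$. Speeds are bounded, so passing from distance $\delta$ to distance $2\delta$ takes at least some time $t_\delta>0$. Let $\mathcal O'$ be a closed ball of radius $\delta'<\delta$ on which the oscillation of $V$ is less than $\kappa_\delta t_\delta$. Take $r\le\min(r_\delta,r_{\delta'})$ small enough that (7) are caps.

Since $V$ is bounded below, the trajectory visits $\mathcal O'$ at arbitrarily large times. During an excursion outside $\mathcal O'$, the function $V$ decreases. If the excursion left $\mathcal O$, the decrease would be at least $\kappa_\delta t_\delta$, contrary to the choice of $\mathcal O'$. ∎

We shall also use caps that tie the towns together. Let $E_1,\dots,E_n$ be matrices with two rows, and stack them into a matrix $\mathbf E$. Suppose that $\mathbf E$ is injective and $w^\top\mathbf E=0$. With a left inverse $Z$ of $\mathbf E$, put

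$$
z=Z(h-h^*),\qquad y=h-h^*-\mathbf Ez,\qquad \ell=-w\cdot(h-h^*)=-w\cdot y. \tag{8}
$$

Let $\varphi$ be an affine function of $h$. Since $w$ is positive, the inequality $\eta\varphi\le\ell$ is a cap after normalization, provided $\eta>0$ is small relative to the coefficients of $\varphi$. In particular, we may impose

$$
\pm\eta\,y_i\le\ell\qquad\text{for all }i. \tag{9}
$$

*Proof of Proposition 2.* Apply Lemma 3 with $N=2$. Let $E$ be a matrix with independent columns $\xi,\xi'\in\mathbb R^2$. For $j=1,2,3$, let $E_j$ be $E$ multiplied on the right by the rotation of angle $2\pi j/3$. Then $\sum_jE_j=0$, so $w^\top\mathbf E=0$. Put $\mu=W_2(\xi)+W_2(\xi')$.

Consider the path $h=h^*+\varepsilon\mathbf E(\cos\sigma t,\sin\sigma t)^\top$. For small $\varepsilon$, it is the human part of a trajectory with controls in $(\underline u,\overline u)$, and it satisfies (7) and (9). Expand (6) to second order in $\varepsilon$ and sum over towns. The first and second harmonics cancel, and only the time average remains. Stokes' formula gives

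$$
\sum_iu_i(t)=C^*+\frac{3\varepsilon^2}{2}\Big(\mu+\sigma\,\Omega(h^*)\det E+O(\sigma^2)\Big)+O(\varepsilon^3),
$$

uniformly in $t$. As $W_2$ is indefinite, we can first choose $E$ with $\mu=0$. As $\Omega(h^*)\ne0$, a small $\sigma$ of the right sign makes the bracket negative. We then perturb $E$ so that $\mu>0$ while the bracket stays negative. Thus $C_{\rm var}<C^*$, whatever $r>0$.

At an equilibrium near $X^*$ satisfying (9), we have

$$
\sum_iu_i=C^*+\ell+o(|y|)+\tfrac32\mu|z|^2+O(|z|^3)\ge C^*.
$$

For small $r$, Lemma 4 excludes all other viable equilibria of capacity at most $C^*$. Since $X^*$ is viable, $C_{\rm stat}=C^*$. ∎

## 4 Universality of viable trajectories

With more towns, the rotation above can be replaced by a prescribed polynomial flow.

Let $g$ be a polynomial vector field on $\mathbb R^d$, with rational coefficients and $g(x)=O(|x|^2)$. Any polynomial equation $\dot\xi=F(\xi)$ takes this form in the variables $x=(a,a\xi)$, with $\dot a=0$, once time is slowed by a power of $a$.

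Let $N\ge4$ be even. A *constraint list* is a finite set $\mathcal P$ of polynomials in $x$, of degree at most $N$, with rational coefficients in $[-1,1]$. Given $\sigma>0$, the *defect* of a path is

$$
D=|\dot x-\sigma g(x)|^2+\max_{p\in\mathcal P}p(x)_+^2.
$$

**Theorem 5.** *Assume (A), and let $g,N$ be as above. There exist:*

- *a number of towns $n$, an equilibrium $X^*$ as in Lemma 3, and a compact neighborhood $\mathcal O$ of $X^*$;*
- *constants $\sigma,\kappa,K>0$, and an affine map $h\mapsto x\in\mathbb R^d$ vanishing at $h^*$;*
- *a smooth computable map $\iota$ from a neighborhood of $0\in\mathbb R^d$ to states, with $\iota(0)=X^*$, which is a right inverse of $X\mapsto x$;*
- *a smooth function $S$ on $\mathcal O$, with $S\circ\iota=0$;*

*such that, from any constraint list $\mathcal P$, one can compute rational caps with the following properties.*

*(a) If $x(\cdot)$ has zero defect and $\iota(x(\cdot))$ stays in $\mathcal O$, then $\iota(x(\cdot))$ is a trajectory of (1) that satisfies the caps. Its control is a function of $x$, takes values in $(\underline u,\overline u)$, and satisfies*

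$$
\sum_iu_i\le C^*-\kappa|x|^N.
$$

*(b) Every trajectory, while it lies in $\mathcal O$ and satisfies the caps, obeys*

$$
\sum_iu_i-C^*\ \ge\ \dot S+\kappa(S^2+D)-K|x|^N. \tag{10}
$$

We may shrink $\mathcal O$ and then add the caps (7) given by Lemma 4. Statement (a) remains true for small $x$. Statement (b) then applies, after some time, to *every* positive viable trajectory of capacity at most $C^*$.

The proof rests on a lemma about Taylor expansions. Let $z$ be a finite list of variables, one of which is called $z_0$. Let $\mathcal J$ be the space of pairs $(c,\omega)$ in which $c$ is a polynomial of degree at most $N$ with $c(0)=0$, and $\omega$ is a one-form with polynomial coefficients of degree at most $N-1$. Let $\mathcal J_0$ be the subspace where $c=0$ and $\omega$ is exact. For a matrix $E$ with two rows, define

$$
j(E)=\sum_{k=1}^Nj_k(E),\qquad j_k(E)=\big(W_k(Ez),\ \beta_{k-1}(Ez)\cdot E\,dz\big).
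$$

**Lemma 6.** *There are a finite set $\mathcal E$ of rational matrices, rational weights $\lambda_E>0$, and a rational polynomial $S_0$, such that the $j(E)$, $E\in\mathcal E$, span $\mathcal J$, and*

$$
\sum_{E\in\mathcal E}\lambda_E\,j(E)=(0,dS_0),\qquad S_0(0)=0,\qquad \frac{\partial S_0}{\partial z_0}(0)\ne0.
$$

*Proof.* There are three steps.

1. Let $\Theta$ be a linear functional on $\mathcal J$ that vanishes on $\mathcal J_0$ and is nonnegative on all $j(E)$. We show that $\Theta=0$.

   Otherwise, let $k$ be the lowest degree on which $\Theta$ is nonzero, counting $dz$ as degree one. Replacing $E$ by $tE$ and letting $t\downarrow0$ gives $\Theta(j_k(E))\ge0$ for all $E$. For $E=\xi a^\top$, we have

$$
j_k(E)=\Big(W_k(\xi)(a\cdot z)^k,\ \tfrac1k\big(\beta_{k-1}(\xi)\cdot\xi\big)\,d(a\cdot z)^k\Big). \tag{11}
$$

   The one-form is exact, and $W_k$ takes both signs. Hence $\Theta((a\cdot z)^k,0)=0$ for all $a$. Powers of linear forms span the homogeneous polynomials, so in degree $k$ the value $\Theta(c,\omega)$ depends only on $d\omega$. For $k=1$ this is already a contradiction.

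   For $k\ge2$, the nonnegative function $E\mapsto\Theta(j_k(E))$ vanishes at $\xi a^\top$, and so does its derivative. For $E=\xi a^\top+t\xi'b^\top$, the exterior derivative of the one-form in $j_k(E)$ is

$$
t\,\Omega_{k-2}(\xi)\det(\xi,\xi')\,(a\cdot z)^{k-2}\,(a\cdot dz)\wedge(b\cdot dz)+O(t^2).
$$

   By Lemma 3(3), we get $\Theta(0,(a\cdot z)^{k-1}\,b\cdot dz)=0$ for all $a,b$. These one-forms span degree $k$, a contradiction.

2. The $j(E)$ span $\mathcal J$. Indeed, a functional that vanishes on all of them vanishes on each $j_k(E)$. By (11) and the independence in Lemma 3(2), it vanishes on $\mathcal J_0$. By step 1, it is zero.

3. By density, steps 1 and 2 hold with rational matrices only. Step 1 says that the convex cone generated by their images in $\mathcal J/\mathcal J_0$ lies in no half-space. It is therefore the whole space.

   Choose rational matrices whose images form a basis of $\mathcal J$. Modulo $\mathcal J_0$, the opposite of the sum of this basis is a nonnegative combination of finitely many $j(E)$. This gives $\mathcal E$, and positive weights with $\sum\lambda_Ej(E)\in\mathcal J_0$. The real weights that satisfy this inclusion form a rational linear subspace, which maps onto $\mathcal J_0$. A small perturbation within it makes the weights rational and $\partial S_0/\partial z_0(0)$ nonzero. ∎

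*Proof of Theorem 5.* There are four steps.

**1. Coordinates.** Take $z=(z_0,x,(z_\mu))$, with one variable $z_\mu$ for each monomial $x^\mu$ of degree between $2$ and $N$. Apply Lemmas 3 and 6, and set

$$
G(z)=\big(S_0(z),\ (z_\mu-x^\mu)_\mu\big).
$$

The functions $(x,G)$ are local coordinates at $0$. Let $f$ be the vector field given in these coordinates by $\dot x=\sigma g(x)$ and $\dot G=0$. In the variables $z$, it is $\sigma$ times a rational function with rational coefficients, and $f(z)=O(|z|^2)$.

**2. The towns.** For $E\in\mathcal E$, put $\Lambda_E(z)=\Lambda(h^*+Ez,Ef(z))$ and

$$
c_E=\mathcal L(h^*+Ez,Ef)-W(h^*)-d\Lambda_E\cdot f,\qquad
\omega_E=\partial_v\mathcal L(h^*+Ez,Ef)\cdot E\,dz-d\Lambda_E.
$$

Let $j^\sigma(E)\in\mathcal J$ be the truncated Taylor expansion of $(c_E,\omega_E)$. It is continuous in $\sigma$, rational when $\sigma$ is rational, and equal to $j(E)$ at $\sigma=0$. Consider the linear system in $\mathcal J$

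$$
\sum_{E\in\mathcal E}\lambda_E^\sigma\,j^\sigma(E)=\big(\sigma(|G|^2-|x|^N),\ dS_0\big),
$$

with the right side truncated. At $\sigma=0$, it has full row rank and a positive solution. It therefore has a positive rational solution for a small rational $\sigma>0$, which we now fix.

Let $q$ be a common denominator of the weights. For each $E$, take $q\lambda^\sigma_E$ towns with matrix $E$. The sums $c,\omega$ of $c_E,\omega_E$ over all towns satisfy

$$
c=q\sigma(|G|^2-|x|^N)+O(|z|^{N+1}),\qquad \omega=q\,dS_0+O(|z|^N). \tag{12}
$$

The linear part of $c$ is $-w\cdot\mathbf Ez$, so $w^\top\mathbf E=0$. The forms $W_1(Ez)$ span all linear forms, so $\mathbf E$ is injective. Define $z,y,\ell$ by (8), with $Z$ rational. This also defines $x$ as a function of $h$.

**3. The caps, and statement (a).** For $p\in\mathcal P$, let $\hat p(z)$ be the affine function obtained by replacing each $x^\mu$ by $z_\mu$. We impose (9) and

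$$
\eta\,\hat p(z)\le\ell\qquad(p\in\mathcal P).
$$

The coefficients are bounded, so one rational $\eta>0$ works for all constraint lists.

For small $x$, let $z(x)$ be the local solution of $G=0$, and set

$$
\iota(x)=\big(m(h,\mathbf Ef(z(x))),\ h\big),\qquad h=h^*+\mathbf Ez(x).
$$

Computing $\iota$ only requires rational operations and locating a simple root $z_0$ of a polynomial.

Along a path with zero defect, $\dot z=f(z)$. So $\iota(x(\cdot))$ solves (1), with a control that is a smooth function of $x$ and equals $u^*$ at $0$. The caps hold because $y=0$, $\ell=0$ and $\hat p(z)=p(x)\le0$. By (6) and (12),

$$
\sum_iu_i=C^*+c(z)=C^*-q\sigma|x|^N+O(|x|^{N+1}).
$$

This proves (a).

**4. Statement (b).** Along any trajectory, put $e=\dot h-\mathbf Ef(z)$. This is a smooth function of the state, vanishing at $X^*$, and

$$
\dot z-f=Ze,\qquad e=\mathbf E(\dot z-f)+\dot y.
$$

Let $\Pi(z)=\partial_v\mathcal L(h^*+\mathbf Ez,\mathbf Ef)$. Below, $o(\cdot)$ refers to shrinking $\mathcal O$. Since $\partial_h\mathcal L(h^*,0)=-w$ and $\mathcal L$ is locally uniformly convex in $v$,

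$$
\mathcal L(h,\dot h)=\mathcal L(h^*+\mathbf Ez,\dot h)+\ell+o(|y|)
\ge\mathcal L(h^*+\mathbf Ez,\mathbf Ef)+\Pi\cdot e+\kappa_1|e|^2+\ell+o(|y|)
$$

for some $\kappa_1>0$. As $\dot z$ vanishes at $X^*$, we have $\Pi\cdot\dot y=\frac d{dt}(\Pi\cdot y)+o(|y|)$. By (9), the terms $o(|y|)$ total at most $\ell/2$ when $\mathcal O$ is small. Put

$$
\Xi=\Lambda(h,\dot h)-\Lambda(h^*+\mathbf Ez,\mathbf Ef)=O(|y|+|e|).
$$

Then (6) yields

$$
\sum_iu_i-C^*\ge c+\omega\cdot(\dot z-f)+\frac d{dt}(\Pi\cdot y-\Xi)+\kappa_1|e|^2+\frac\ell2.
$$

Define $S=qS_0(z)+\Pi\cdot y-\Xi$. It vanishes on the image of $\iota$. We now use (12), the identity $dS_0\cdot f=0$, and the bound $|z|=O(|x|+|G|)$. For some $\kappa_2>0$, they give

$$
\sum_iu_i-C^*\ge\dot S+\kappa_2(|G|^2+|e|^2+\ell)-K|x|^N.
$$

Finally, $|S|$, $|\dot x-\sigma g(x)|$ and all the $p(x)_+$ are $O(|G|+|e|+\ell)$. This proves (10), with constants independent of $\mathcal P$. ∎

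## 5 Undecidability

By the Davis–Putnam–Robinson–Matiyasevich theorem [22], there is an integer polynomial $Q$, of some degree $\Delta\ge1$, such that membership in

$$
\mathcal K=\{k\ge1:\ Q(k,n_1,\dots,n_s)=0\text{ for some }n_1,\dots,n_s\in\mathbb Z\}
$$

is undecidable. We fix

$$
\tilde Q(\nu)=\nu_*^\Delta\,Q(\nu_0/\nu_*,\dots,\nu_s/\nu_*),\qquad b=\Delta+2,\qquad M=4b+4.
$$

### 5.1 Enforcing exponential relations

We build a flow and constraints that force a variable to equal $e^{i\nu}$, even along paths with a small nonzero defect.

Take a finite set of *registers* $j$, each with an exponent $b_j\in\{1,b\}$. The coordinates are

$$
x=\big(a,\ a\zeta,\ (a\xi_j,\ a\psi_j,\ a\chi_j)_j\big),
$$

where $a,\xi_j$ are real and $\zeta,\psi_j,\chi_j$ are complex. The *value* of register $j$ is $\nu_j=\xi_j/a^{b_j}$. Let $g_0$ be the vector field that keeps $a,\xi_j,\psi_j$ constant, and for which

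$$
\dot\zeta=ia^{b+2}\zeta,\qquad \dot\chi_j=-ia^{b+2}\nu_j(\operatorname{Im}\zeta)\chi_j.
$$

In the coordinates $x$, it is polynomial, orthogonal to $x$, and $O(|x|^2)$. The basic constraints are

$$
a\ge0,\qquad|\zeta|^2=1,\qquad \xi_j^2\le1,\qquad|\psi_j|^2\le1,\qquad|\chi_j|^2\le1, \tag{13}
$$

$$
|\chi_j-1|^2\le a^{-2b}(\operatorname{Re}\zeta)^2,\qquad|\chi_j-\psi_j|^2\le a^{-2b}(1-\operatorname{Re}\zeta)^2. \tag{14}
$$

To turn such relations into a constraint list, we split equalities into real inequalities, multiply by the least power of $a$ that gives a polynomial in $x$, and divide by a fixed constant.

We call a point *exact* if $0<a\le1$, $|\zeta|=1$, $|\xi_j|\le1$, $\psi_j=e^{i\nu_j}$ and $\chi_j=e^{i\nu_j\operatorname{Re}\zeta}$. Exact points satisfy (13) and (14). Their orbits under $g_0$ are periodic and consist of exact points.

**Lemma 7.** *In Theorem 5, suppose that $g=g_0+O(|x|^M)$ and that $\mathcal P$ includes (13) and (14). Let a trajectory stay in $\mathcal O$ for $t\ge t_0$, with $\varepsilon=|x(t_0)|>0$ and*

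$$
\int_t^{t+1}D\le K_1\varepsilon^{3M}\qquad(t\ge t_0).
$$

*If $\varepsilon$ is small enough, the trajectory is not constant, and at time $t_0$*

$$
a\asymp\varepsilon,\qquad p(x)_+=O(\varepsilon^M)\ \ (p\in\mathcal P),\qquad\psi_j=e^{i\nu_j}+O(\varepsilon^b).
$$

*The constants and the required smallness may depend on $K_1$, but not on $\mathcal P$ or on the trajectory.*

*Proof.* The functions $p(x(t))$ are uniformly Lipschitz. The integral bound therefore gives $p(x(t))_+=O(\varepsilon^M)$ for all $t\ge t_0$. By (13), $a(t_0)\asymp\varepsilon$ and $|\zeta(t_0)|=1+O(\varepsilon^{M-2})$.

Compare $x$ with the solution of $\dot x=\sigma g_0(x)$ from $x(t_0)$, over one turn of $\zeta$. This takes a time $T=O(\varepsilon^{-b-2})$. As long as $|x|\le2\varepsilon$, the integral of $|\dot x-\sigma g_0(x)|$ is $O(T\varepsilon^M)=O(\delta)$, where $\delta=\varepsilon^{3b+2}$. Since $g_0(x)\perp x$, the bound $|x|\le2\varepsilon$ persists over the whole turn.

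The coordinates $a,a\xi_j,a\psi_j$ deviate from the comparison solution by $O(\delta)$. The angular velocity of $a\zeta$ deviates by $O(\varepsilon^{b+1}\delta)$, so $a\zeta$ deviates by $O(\delta)$. The angular velocity of $a\chi_j$ deviates by $O(\varepsilon\delta)$, so $a\chi_j$ deviates by $O(\varepsilon^{-b}\delta)$. Thus $\zeta,\psi_j,\chi_j$ deviate by $O(\varepsilon^{2b+1})$. In particular, $x$ is not constant.

Along the comparison solution, $\chi_j=c_je^{i\nu_j\operatorname{Re}\zeta}$ for a constant $c_j$. Along the trajectory, (14) holds up to $O(\varepsilon^{2b+2})$. At a time when the comparison solution has $\operatorname{Re}\zeta=0$, the first inequality gives $c_j=1+O(\varepsilon^b)$. At a time when it has $\zeta>0$, the second gives $\psi_j=c_je^{i\nu_j}+O(\varepsilon^b)$. ∎

### 5.2 Deciding whether time-dependent fumigation saves capacity

**Theorem 8.** *Under (A), there are a number of towns $n$, a rational $C^*$, and an algorithm that produces rational caps from each integer $k\ge1$, such that $C_{\rm stat}=C^*$ and*

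$$
C_{\rm var}<C_{\rm stat}\iff k\in\mathcal K.
$$

*When $k\in\mathcal K$, a periodic control achieves a saving. In particular, for this fixed system, no algorithm decides from the caps whether $C_{\rm var}<C_{\rm stat}$.*

*Proof.* Take registers $*,0,\dots,s$, all with exponent $1$. Apply Theorem 5 with $g=g_0$ and $N=6M$. The constraints are (13), (14) and

$$
\psi_j=1\ \text{ for all }j,\qquad6\le\nu_*\le7,\qquad\nu_0/k=\nu_*,\qquad\tilde Q(\nu)=0. \tag{15}
$$

Their coefficients are bounded independently of $k$. Shrink $\mathcal O$ so that the estimates below apply, and add the caps (7). Neither choice depends on $k$. All constraint polynomials vanish at $0$, so $X^*$ is a viable equilibrium.

Suppose that $Q(k,n_1,\dots,n_s)=0$. For small $a$, there is an exact point with $\nu=2\pi(1,k,n_1,\dots,n_s)$. Its periodic orbit has zero defect. Theorem 5(a) gives a periodic viable trajectory with a capacity below $C^*$.

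Conversely, take a positive viable trajectory with capacity $C<C^*$. It eventually stays in $\mathcal O$. Put $\varepsilon=\limsup|x(t)|$. Averaging (10), where $S$ is bounded, shows that $\varepsilon>0$. For large $t$,

$$
\dot S\le-\kappa(S^2+D)+K(2\varepsilon)^N.
$$

Let $S_1=(2K(2\varepsilon)^N/\kappa)^{1/2}$. Whenever $|S|\ge S_1$, we have $\dot S\le-K(2\varepsilon)^N$. Since $S$ is bounded, it eventually stays in $[-S_1,S_1]$. Integrating, we obtain $\int_t^{t+1}D=O(\varepsilon^{N/2})=O(\varepsilon^{3M})$.

Apply Lemma 7 at a late time when $|x|\ge\varepsilon/2$. By (15), there are integers $n_j=O(1/\varepsilon)$ with $\nu_j=2\pi n_j+O(\varepsilon^b)$, and $n_*=1$. Moreover,

$$
Q(n_0,\dots,n_s)=O(\varepsilon^{M-2\Delta})+O(\varepsilon^{b-\Delta+1}),\qquad n_0/k=1+O(\varepsilon^b).
$$

The first quantity is an integer, hence zero. The second relation gives $k=O(1/\varepsilon)$, then $n_0-k=O(\varepsilon^{b-1})$, hence $n_0=k$. So $k\in\mathcal K$.

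Lemma 7 also shows that such a trajectory is not constant. By Lemma 4, a viable equilibrium of capacity below $C^*$ would be positive, so none exists. Hence $C_{\rm stat}=C^*$ for every $k$. ∎

### 5.3 Deciding whether a state is viable

**Theorem 9.** *Under (A), there are a number of towns, rational caps and a rational capacity $C^*$, such that no algorithm decides whether a given positive rational state belongs to $\mathbb V(C^*)$.*

*Proof.* We force the trajectory to search for a zero of $Q$ while $a$ tends to $0$, and we forbid it to find one. There are five steps.

**1. The constraints.** Take registers $*,0,\dots,s$ with exponent $1$, and registers $1',\dots,J'$ with exponent $b$, where $J=\max(s,3M+3)$. Write $Y_j=\operatorname{Re}\psi_{j'}$ and $Y_0=1$. We impose (13), (14) and

$$
\psi_*=\psi_0=1,\qquad6\le\nu_*\le7,\qquad\xi_{j'}=Y_{j-1}\ \ (1\le j\le J),\qquad\xi_j=Y_j\ \ (1\le j\le s), \tag{16}
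$$

$$
\tilde Q(\nu)^2+a^{-2\Delta}\sum_{j=1}^s|\psi_j-1|^2\ge1. \tag{17}
$$

An exact point satisfying (16), with $\nu_0=2\pi k$, is determined by $(a,\zeta,k)$. It exists whenever $0<2\pi ka\le1$.

Define a vector field $g_1$ by $\dot a=-1$, by $\dot\zeta=\dot\nu_*=\dot\nu_0=0$, and by

$$
\dot\xi_{j'}=\dot Y_{j-1},\qquad\dot\xi_j=\dot Y_j,\qquad\dot\psi=i\dot\nu\,\psi,\qquad\dot\chi=i\dot\nu(\operatorname{Re}\zeta)\chi.
$$

The first two rules have the index ranges of (16), and the last two apply to every register. These rules are triangular, and they define $g_1$ as a polynomial in $x$ and $1/a$. Choose $L\ge3M$ such that $a^Lg_1$ is a polynomial in $x$ of order $O(|x|^M)$. The field $g=g_0+a^Lg_1$ preserves the exact points above and the value of $k$, and it has $\dot a=-a^L$.

Apply Theorem 5 to $g$, with $N=2L+2$. Shrink $\mathcal O$ as needed below and add the caps (7). Nothing so far depends on $k$.

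**2. The initial state.** Fix a small rational $a_*>0$. Given $k$, let $x^k$ be the exact point with data $(a_k,1,k)$, where $a_k=a_*/k$. Compute a rational state $X^k\le\iota(x^k)$ within distance $a_k^{L+2}$ of $\iota(x^k)$. If $a_*$ is small, all these states are positive and lie in $\mathcal O'$. We claim that $X^k\in\mathbb V(C^*)$ if and only if $k\notin\mathcal K$.

Suppose that $k\notin\mathcal K$. We check (17) on the orbit of $x^k$. If its second term is below $1$, then $\nu_j=2\pi n_j+O(a^\Delta)$ for some integers $n_j$. All register values in $\tilde Q$ are at most $1/a$ in absolute value, so

$$
\tilde Q(\nu)=(2\pi)^\Delta Q(k,n_1,\dots,n_s)+O(a).
$$

This has absolute value at least $1$. The orbit thus has zero defect, and $\iota(x^k)$ is viable by Theorem 5(a). By comparison (Appendix A.1), $X^k$ is viable too.

In the remaining steps, we take any viable trajectory from $X^k$ and prove that $k\notin\mathcal K$. By Lemma 4, the trajectory stays in $\mathcal O$.

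**3. A Lyapunov function.** Put $\tilde S=S+a^{L+2}$. Since $|\dot a+\sigma a^L|\le\sqrt D$, Young's inequality gives

$$
\frac d{dt}a^{L+2}\le-(L+2)\sigma a^{2L+1}+\frac\kappa2D+O(|x|^{2L+2}).
$$

Let $\theta=\max_pp(x)_+$, so that $\theta^2\le D$ and $\theta=O(|x|)$. By (13), $a\ge-O(\theta)$ and $|x|^2=O(a_+^2+\theta)$. Hence $a^{2L+1}\ge\kappa_3|x|^{2L+1}-O(\theta^3)$ for some $\kappa_3>0$. Together with (10), this gives, for $\mathcal O$ small and some $\kappa_4>0$,

$$
\frac{d\tilde S}{dt}\le-\kappa_4\big(\tilde S^2+D+|x|^{2L+1}\big).
$$

As $\tilde S$ is bounded, it is nonnegative and nonincreasing. It follows that

$$
\tilde S(t)\le\frac1{\kappa_4t},\qquad\int_t^\infty D\le\frac{\tilde S(t)}{\kappa_4},\qquad x(t)\to0. \tag{18}
$$

For the last assertion, note that $|x|^{2L+1}$ is integrable and Lipschitz.

**4. The search cannot be skipped.** Let $\varepsilon_l=2^{-l}a(0)$, and let $T_l$ be the first time at which $a=\varepsilon_l$. We prove by induction that

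$$
\tilde S(T_l)\le\varepsilon_l^{3M}. \tag{19}
$$

For $l=0$, this holds because $\tilde S(0)=O(a_k^{L+2})$.

Assume (19) and write $\varepsilon=\varepsilon_l$. On $[T_l,T_{l+1}]$, we have $\tilde S\le(2|x|)^{3M}$. By (18), Lemma 7 applies at every time in this interval. With (16), it gives

$$
Y_{j+1}=\cos(a^{-b}Y_j)+O(a^b)\qquad(0\le j<J).
$$

Choose a subinterval $I_l$ on which $a^{-b}$ stays in $[\varepsilon^{-b},\varepsilon^{-b}+2\pi]$ and takes both end values. On $I_l$, the function $Y_1$ takes every value in $[-3/4,3/4]$.

Fix a target $(c_1,\dots,c_J)\in[-1/2,1/2]^J$. Suppose that $Y_j$ takes every value in $[-3/4,3/4]$ on some subinterval of $I_l$. Choose a smaller one on which $Y_j$ stays in $[c_j,c_j+20\varepsilon^b]$ and takes both end values. There, $a^{-b}Y_j$ varies by at least $20-4\pi>2\pi$. So, if $j<J$, the function $Y_{j+1}$ takes every value in $[-3/4,3/4]$ there. Repeating the argument, we find that

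$$
\text{during }I_l,\ (Y_1,\dots,Y_J)\text{ passes within }20\varepsilon^b\text{ of every point of }[-\tfrac12,\tfrac12]^J, \tag{20}
$$

in the supremum norm.

Apply (20) to a grid of mesh $\varepsilon$, which has at least $\varepsilon^{-J}$ points. The speed of $Y$ on $I_l$ is $O(1/\varepsilon)$. Hence the length of $I_l$ is at least a constant times $\varepsilon^{2-J}$. By (18),

$$
\tilde S(T_{l+1})=O(\varepsilon^{3M+1})\le(\varepsilon/2)^{3M}.
$$

This completes the induction.

**5. The contradiction.** Lemma 7 now applies at all times. The continuous function $\nu_0$ stays within $O(a^b)$ of $2\pi\mathbb Z$, and it starts near $2\pi k$. Hence $\nu_0\to2\pi k$. Likewise $\nu_*\to2\pi$.

Suppose that $Q(k,n_1,\dots,n_s)=0$. For large $l$, apply (20) with $c_j=2\pi n_j\varepsilon_l$ for $j\le s$. On $I_l$ we have $a=\varepsilon_l(1+O(\varepsilon_l^b))$. We thus find times at which

$$
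\nu_j=2\pi n_j+O(\varepsilon_l^{b-1}),\qquad\psi_j=1+O(\varepsilon_l^{b-1})\qquad(1\le j\le s).
$$

Since $b-1>\Delta$, the left side of (17) tends to $0$ along these times. By Lemma 7, however, it is at least $1-O(\varepsilon_l^{M-4\Delta})$, which tends to $1$. This contradiction shows that $k\notin\mathcal K$. ∎

### 5.4 Epidemiological interpretation

In an isolated patch, making prevalence oscillate only wastes effort, as (4) shows. Mixing creates a nonzero curl $\Omega$. The effort needed to take the two prevalences of a town around a loop then depends on the direction of travel. Towns that follow the cheaper direction out of phase can use less total capacity, at every instant, than any viable equilibrium.

For this saving to exist, the patches must mix and some cap must distinguish them, by Proposition 1. Any mixing fraction in $(0,1/2)$ is enough, however small. The towns need not infect one another: all the complexity comes from the shared capacity and the overlapping caps.

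## 6 Conclusion

For one patch, viability is settled by a stationary policy and an explicit boundary curve. We have shown that both features can fail as soon as two-patch towns share a fumigation capacity, for all rational parameters satisfying (A). Periodic policies can beat every stationary one, and viable trajectories can emulate polynomial flows. Both the advantage of time dependence and membership in the viability kernel are undecidable.

These results have limits. The caps are designed for the purpose, and the savings we exhibit are small. We have not estimated the number of towns in Theorems 8 and 9. Undecidability concerns exact answers, and does not prevent numerical approximation. It does mean that an exact, effective description of multi-patch viability kernels requires further restrictions on the caps, the mixing or the number of patches.

## A Appendix

### A.1 Recalls on cooperative systems

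System (1) is cooperative: under the same control, initial states that are ordered componentwise remain ordered (see the appendix of [1]). As $P\ge0$, any state below a viable state is viable.

Under a constant control, each town is an irreducible Lajmanovich–Yorke system, and so is each patch when $\rho=0$. By [6], either all its trajectories tend to $0$, or it has a unique positive equilibrium that attracts all nonzero states.

### A.2 Choice of the reference equilibrium

We prove Lemma 3. The point $h^*$ will be close to $(\alpha,\alpha)$, but off the diagonal. Let $X^\alpha$ be the equilibrium with $h=(\alpha,\alpha)$. Property 1 holds at this point, hence nearby.

**Property 4.** Take $V=V_0+\lambda\cdot h$ and $\Phi=\Phi_0-\lambda\cdot\dot h$, where $\dot h$ is the function of the state given by (1). Since $\partial_m\dot h$ is invertible, there is a unique $\lambda$ with $\partial_m\Phi(X^*)=0$. At $X^\alpha$ all $q_{ij}$ equal $1$, so $\partial_m\Phi_0=0$ and $\partial_{h_j}\Phi_0=U'<0$ there. In particular, $\lambda\to0$ as $h^*\to(\alpha,\alpha)$. Also, $\Phi(X^*)=W(h^*)$, because $\dot V=0$ at equilibrium.

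Fix a compact box $\mathcal B$ around $X^\alpha$ on which $\partial_{h_j}\Phi_0<0$. By (4), a sequence with $\limsup h_j\le\alpha$ and $\limsup\Phi_0\le2U(\alpha)$ has $h_j\to\alpha$ and $q_{ij}\to1$, so it tends to $X^\alpha$. Hence there is $\kappa_0>0$ such that $\Phi_0\ge2U(\alpha)+\kappa_0$ outside $\mathcal B$, whenever both $h_j\le\alpha+\kappa_0$.

For $h^*$ near $(\alpha,\alpha)$, a sequence as in property 4 therefore eventually lies in $\mathcal B$. On $\mathcal B$, the function $\Phi$ is strictly decreasing in each $h_j$ and strictly convex in $m$. For $h\le h^*$, this gives

$$
\Phi(m,h)\ge\Phi(m,h^*)\ge\Phi(X^*),
$$

with equality throughout only at $X^*$. Property 4 follows.

**Signs of $W_k$.** The case $k=1$ is clear. Write $h=(s+\delta,s-\delta)$. The function $W$ is even in $\delta$, and expansion gives

$$
W=2U(s)+\delta^2F(s,\delta),\qquad
F(s,0)=\frac{2A_mA_h}{\gamma}\Big(\frac1{(1-2\rho)^2}-1\Big)\frac1{s^2(1-s)},
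$$

with $F$ analytic. Put $\theta=\alpha/(1-\alpha)<1/2$. Up to a common positive factor, the Taylor coefficients of $F(\cdot,0)$ at $\alpha$ are

$$
f_k=(-\alpha)^{-k}\varphi_k,\qquad\varphi_k=\sum_{i=0}^k(k+1-i)(-\theta)^i>0.
$$

From $\varphi_k=k+1-\theta\varphi_{k-1}$, we get for $k\ge2$

$$
\varphi_{k-1}^2-\varphi_k\varphi_{k-2}=k\varphi_{k-1}-(k+1)\varphi_{k-2}=\sum_{i=0}^{k-1}(i+1)(-\theta)^i>0.
$$

Both sums are positive because they alternate with decreasing terms. Hence the quadratic $f_k+2\tau f_{k-1}+\tau^2f_{k-2}$ takes both signs as $\tau$ varies.

Now expand $W$ at the point $(s,\delta)=(\alpha,\delta_0)$ in the direction $(1,\tau\delta_0)$. As $\delta_0\to0$, the coefficient of order $k$, divided by $\delta_0^2$, tends to a positive multiple of that quadratic. So, for small $\delta_0\ne0$, all the $W_k$ with $2\le k\le N$ take both signs. This is an open condition on $h^*$.

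**Independence for $k\ge2$.** At $(\alpha,\alpha)$, the polynomial $W_k$ vanishes at $\xi=(1,1)$. It is nonzero because $f_{k-2}\ne0$. The restriction of $\beta$ to the diagonal is

$$
-2\Big(\frac{B+1}s+\frac1{1-s}-B\Big)ds.
$$

Its Taylor coefficient of order $k-1$ at $\alpha$ is

$$
-2\big((B+1)(-1)^{k-1}\alpha^{-k}+(1-\alpha)^{-k}\big),
$$

which is nonzero since $\alpha<1/2$. Thus $\beta_{k-1}(\xi)\cdot\xi$ does not vanish at $(1,1)$. The independence follows at $(\alpha,\alpha)$, hence nearby.

**The remaining conditions.** The properties established so far hold on a nonempty open set of points $h^*$. We still need property 3, and independence for $k=1$, which means $dW\wedge\beta\ne0$.

The coefficients of $dW$ and $\beta$ are rational functions of $h$. We examine their poles along the curve $m_1(h,0)=0$ in $(0,1)^2$. On this curve, $h_1<h_2$ and $m_2>0$. We have

$$
dm_1=\gamma\sum_j\frac{(R^{-1})_{1j}\,dh_j}{A_h(1-h_j)^2},\qquad
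\vartheta:=\partial_vm_1\cdot dh=\sum_j\frac{(R^{-1})_{1j}\,dh_j}{A_h(1-h_j)}.
$$

Since $\rho>0$ and $h_1\ne h_2$, the form $dm_1\wedge\vartheta$ does not vanish on the curve. Near it,

$$
dW=-A_m(Rh)_1\,m_1^{-2}\,dm_1+O(m_1^{-1}),\qquad
\beta=-A_m(Rh)_1\,m_1^{-2}\,\vartheta+O(m_1^{-1}),
$$

where the remainders have at most simple poles. So $dW\wedge\beta$ has a pole of order four, and $d\beta$ has a pole of order three.

Therefore $dW\wedge\beta$ is not identically zero, and $\Omega$ is not a polynomial. For each $k$, some partial derivative of $\Omega$ of order $k$ is then a nonzero rational function. The remaining conditions thus hold outside a proper algebraic subset of the plane. We choose a rational $h^*$ in our open set and outside this subset. ∎

## References

[1] M. De Lara, L. S. Sepulveda Salcedo. Viable control of an epidemiological model. *Math. Biosci.* 280, 2016. arXiv:1510.01055.

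[2] J.-P. Aubin. *Viability Theory*. Birkhäuser, 1991.

[3] L. S. Sepulveda Salcedo, M. De Lara. Robust viability analysis of a controlled epidemiological model. *Theor. Popul. Biol.* 126, 2019. arXiv:1708.08287.

[4] W. Esterhuizen, T. Aschenbruck, J. Lévine, S. Streif. Maintaining hard infection caps in epidemics via the theory of barriers. arXiv:2003.10362, 2020.

[5] E. Barrios, P. Gajardo, O. Vasilieva. Sustainable thresholds for cooperative epidemiological models. *Math. Biosci.* 302, 2018.

[6] A. Lajmanovich, J. A. Yorke. A deterministic model for gonorrhea in a nonhomogeneous population. *Math. Biosci.* 28, 1976.

[7] V. M. Preciado, M. Zargham, C. Enyioha, A. Jadbabaie, G. Pappas. Optimal resource allocation for network protection against spreading processes. arXiv:1309.6270, 2013.

[8] P. Colaneri, R. H. Middleton, Z. Chen, D. Caporale, F. Blanchini. Convexity of the cost functional in an optimal control problem for a class of positive switched systems. *Automatica* 50, 2014.

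[9] S. Sheffield. Best and worst policy control in low-prevalence SEIR. arXiv:2009.07792, 2020.

[10] V. D. Blondel, J. N. Tsitsiklis. A survey of computational complexity results in systems and control. *Automatica* 36, 2000.

[11] M. E. Villanueva, B. Houska. Verifying control invariance of H-polytopes is coNP-complete. arXiv:2610.36773, 2026.

[12] M. Korda. Lyapunov stability of polynomial vector fields is undecidable. arXiv:2609.22058, 2026.

[13] I. O. Shevchenko, J. Liu, X. Liu. Global asymptotic stability of homogeneous polynomial vector fields is undecidable. arXiv:2610.12434, 2026.

[14] S. Smale. On the differential equations of species in competition. *J. Math. Biol.* 3, 1976.

[15] M. Fliess, J. Lévine, P. Martin, P. Rouchon. Flatness and defect of non-linear systems: introductory theory and examples. *Int. J. Control* 61, 1995.

[16] S. Bittanti, G. Fronza, G. Guardabassi. Periodic control: a frequency domain approach. *IEEE Trans. Automat. Control* 18, 1973.

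[17] P. Poláčik. Complicated dynamics in scalar semilinear parabolic equations in higher space dimension. *J. Differential Equations* 89, 1991.

[18] R. Mañé. On the minimizing measures of Lagrangian dynamical systems. *Nonlinearity* 5, 1992.

[19] J. C. Willems. Dissipative dynamical systems, Part I: General theory. *Arch. Rational Mech. Anal.* 45, 1972.

[20] D. Richardson. Some undecidable problems involving elementary functions of a real variable. *J. Symbolic Logic* 33, 1968.

[21] C. Cosner et al. The effects of human movement on the persistence of vector-borne diseases. *J. Theor. Biol.* 258, 2009.

[22] Yu. V. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.
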